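# Unlifted Actors and the Limits of Homomorphic Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The homomorphic policy gradient theorem says that an MDP and its homomorphic image give the same gradient for every lifted policy. The algorithm built on it, DHPG, adds the gradients of an actual and an abstract critic, but does not constrain its actor to be lifted. We determine how much this can cost when the homomorphism is exact, both critics solve their temporal-difference equations exactly, and the actor is tabular. In our setting, either gradient alone converges to optimality from every initialization. Their sum admits suboptimal attractors if and only if the discount factor exceeds $3-\sqrt5$. Above this threshold, the worst-case loss is exactly a fraction $\gamma/(2-\gamma)$ of the whole range of returns, which is 98% at $\gamma=0.99$. We obtain the exact threshold and loss for every weighting of the two gradients. The failure also occurs from a lifted initialization, under a reflection symmetry, and with data collected by the actor itself. Giving the two critics a shared target restores convergence.

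## 1 Introduction

An MDP homomorphism [3] merges state-action pairs that behave identically. Rezaei-Shoshtari et al. [1] extended this notion to continuous control. They proved that the homomorphic policy gradient (HPG), computed in the abstract MDP, equals the deterministic policy gradient (DPG) [4] of the actual MDP. Their algorithm, Deep Homomorphic Policy Gradient (DHPG), trains one critic for each MDP and updates a single actor with the sum of the two gradients.

The theorem concerns *lifted* policies, which take equivalent actions in equivalent states. The actor of DHPG is an unrestricted function of the actual state. This gap looks harmless, since both critics have the same optimal values and the same optimal actions. We examine it through three questions.

**Does the sum of the two gradients still identify optimal policies?** It does exactly up to a threshold on the discount factor. At the threshold, the worst-case loss of a rest point jumps from zero to a constant fraction of the horizon. The extremal example has four states and a reward that depends only on the action.

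**Do a lifted initialization, symmetry, or fresh data prevent the failure?** None of them does. The actor can start at a lifted policy and converge to a worse one. A group symmetry guarantees convergence when the replay data are balanced across symmetric states, but the imbalance it tolerates is only of order $1-\gamma$.

**Can both critics be used safely?** Yes. It suffices to train both towards one common target.

Our contributions are:

1. The exact worst-case loss at rest points, for every discount factor and every weighting of HPG against DPG (Theorem 2).
2. An example in which a suboptimal attractor is reached from a lifted policy (Theorem 3).
3. Bounds of matching order on the tolerable replay imbalance, and a counterexample with self-collected data (Theorems 4 and 5).
4. A modified target with a global convergence guarantee (Theorem 6).

## 2 Background

### 2.1 MDP Homomorphisms

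Let $\mathcal M=(\mathcal S,\mathcal A,\tau,R,\gamma)$ be an MDP with rewards in $[0,1]$ and $0<\gamma<1$. A homomorphism $h(s,a)=(f(s),g_s(a))$ onto $\overline{\mathcal M}$ consists of surjections satisfying
$$\overline R(h(s,a))=R(s,a),\qquad \overline\tau(B\mid h(s,a))=\tau(f^{-1}(B)\mid s,a).$$
As in the HPG theorem, each $g_s$ is a bijection. Write $s\sim z$ when $f(s)=f(z)$, and $[s]$ for the class of $s$. The action at $z$ equivalent to $a$ at $s$ is $a_{s\to z}=g_z^{-1}(g_s(a))$.

A policy $\pi:\mathcal S\to\mathcal A$ is *lifted* if $\pi(z)=\pi(s)_{s\to z}$ whenever $s\sim z$. It then induces an abstract policy $\overline\pi$. We use two results of [1, Theorems 2 and 3]:

- $V^*=\overline V^*\circ f$ and $Q^*=\overline Q^*\circ h$.
- $Q^\pi=Q^{\overline\pi}\circ h$ for every lifted $\pi$.

The *loss* of a policy is $\ell(\pi)=\max_s\,(V^*(s)-V^\pi(s))$. It is at most $1/(1-\gamma)$.

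### 2.2 DHPG without Approximation Error

We work in a class of problems that has no ordinary local optima, so that any failure comes from combining the gradients.

**Definition 1 (Instance).** An *instance* consists of:

- an MDP with finitely many states, a compact convex polytope of actions, and $R,\tau$ affine in the action;
- an exact homomorphism whose maps $g_s:\mathcal A\to\mathcal A$ are affine bijections;
- a replay distribution that draws state $s$ with probability $\mu(s)>0$ and draws the action uniformly.

The critics of DHPG [1, Equations (9) and (10)] each bootstrap from their own values at the actor's next action. With one-step targets and no smoothing noise, the fixed point of the actual critic is $Q^\pi$. That of the abstract critic solves
$$\overline Q(h(s,a))=\mathbb E_{\rm replay}\big[r+\gamma\,\overline Q(h(s',\pi(s')))\;\big|\;h(s,a)\big].\tag{1}$$
Put $\widetilde Q^\pi=\overline Q\circ h$. For a weight $\lambda\in[0,1]$, define the *combined critic*
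$$C^\pi=(1-\lambda)Q^\pi+\lambda\widetilde Q^\pi .$$
We give the actor one free action per state and study its small-step limit,
$$\dot\pi_t(s)=\operatorname{Proj}\Big(\mu(s)\,\nabla_aC^{\pi_t}(s,a)\big|_{a=\pi_t(s)}\Big),\tag{2}$$
where the projection is onto the tangent cone of $\mathcal A$ at $\pi_t(s)$. A projected Lipschitz vector field on a polytope has a unique absolutely continuous trajectory from each point [5], so this flow is well defined.

The weight $\lambda=0$ gives DPG and $\lambda=1$ gives HPG. The weight $\lambda=\frac12$ gives the DHPG actor update [1, Equation (11)], up to a rescaling of time.

**Definition 2 (Convergence and Traps).** The flow *converges globally* if, from every initial policy, $\ell(\pi_t)\to0$ and $\int_0^\infty\ell(\pi_t)\,dt<\infty$. A *trap* is a rest point with positive loss that is reached in finite time from every policy in some neighborhood of it.

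## 3 The Abstract Critic of an Unlifted Actor

An unlifted actor induces no abstract policy, so we first identify what Equation (1) evaluates. Let $\omega(z\mid s,a)$ be the replay probability of state $z$ given the abstract pair $h(s,a)$. In an instance, it equals $\mu(z)/\mu([s])$ for $z\sim s$. Let $\widetilde{\mathcal M}$ be $\mathcal M$ with its kernel replaced by
$$\widetilde\tau(\cdot\mid s,a)=\sum_{z\sim s}\omega(z\mid s,a)\,\tau(\cdot\mid z,a_{s\to z}).$$
This is a version of Gordon's derived MDP [6].

**Proposition 1 (Resampled MDP).** *The function $\widetilde Q^\pi$ is the action-value function of $\pi$ in $\widetilde{\mathcal M}$. The MDPs $\mathcal M$ and $\widetilde{\mathcal M}$ have the same $V^*$ and $Q^*$, and $\widetilde Q^\pi=Q^\pi$ for lifted $\pi$.*

In particular, $C^\pi$ is affine in the action. The rest points of (2) are therefore the policies for which $\pi(s)$ maximizes $C^\pi(s,\cdot)$ at every state.

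**Theorem 1 (Convergence of Either Gradient).** *The flow converges globally on every instance if $\lambda\in\{0,1\}$. It also does so for every $\lambda$ if $\gamma<\frac12$.*

Appendix B.1 proves both statements. The convergence argument is the standard state-by-state regret analysis [7], and convergence with one exact critic is well known (see, e.g., [8]). We record it as the baseline for what follows.

## 4 The Exact Cost of Combining the Gradients

**Theorem 2 (Worst-Case Loss).** *For all $\gamma\in(0,1)$ and $\lambda\in[0,1]$, the supremum of $\ell(\pi)$ over all instances and all rest points $\pi$ equals*
$$\begin{cases}\dfrac1{1-\gamma}\cdot\dfrac{\gamma\lambda}{1-\gamma+\gamma\lambda}&\text{if }(1-\gamma+\gamma\lambda)^2<\gamma\lambda,\\[2ex]0&\text{otherwise.}\end{cases}$$
*In the first case, the supremum is approached by traps of four-state instances with a single abstract state and $g_s=\mathrm{id}$. If more states are allowed, $\mu$ can also be taken uniform.*

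The proof is in Appendix B.2. The upper bound rests on a comparison principle: at a rest point, the abstract critic never values a state above the actual critic.

For DHPG, the condition reads $\gamma>3-\sqrt5\approx0.764$, and the loss is $\gamma/((2-\gamma)(1-\gamma))$. At the discount $\gamma=0.99$ used in [1], this exceeds $98$ out of a possible $100$. At the same discount, traps exist for every $\lambda\in[0.00011,\,0.989]$.

### 4.1 The Extremal Example

The action space is the triangle with vertices the unit vectors $e_0,e_1,e_2$. For a parameter $b\in(0,1)$, the reward at every state is
$$R(a)=1-a_1-b\,a_2 .$$
The vertices lead to the following states, and the kernel is extended affinely.

| State | $e_0$ | $e_1$ | $e_2$ |
|---|---|---|---|
| $s_0$ | $s_0$ | $s_2$ | $s_2$ |
| $s_1$ | $s_2$ | $s_0$ | $s_2$ |
| $s_2$ | $s_2$ | $s_2$ | $s_2$ |
| $s_*$ | $s_1$ | $s_1$ | $s_2$ |

Merging all four states is an exact homomorphism, and always playing $e_0$ is optimal. The candidate trap is $\pi^\circ(s_i)=e_i$ for $i=0,1,2$, with $\pi^\circ(s_*)=e_0$.

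No extreme parameters are needed to see the effect. Take $\gamma=0.99$, $b=0.15$ and uniform $\mu$. At every state, $100-\widetilde Q^{\pi^\circ}$ takes the values $(15.19,\,16.19,\,15)$ at the three vertices, to two decimals. The actual critic and the sum are as follows.

| State | $100-Q^{\pi^\circ}$ | $200-Q^{\pi^\circ}-\widetilde Q^{\pi^\circ}$ |
|---|---|---|
| $s_0$ | 0, 15.85, 15 | **15.19**, 32.04, 30 |
| $s_1$ | 14.85, 1, 15 | 30.04, **17.19**, 30 |
| $s_2$ | 14.85, 15.85, 15 | 30.04, 32.04, **30** |
| $s_*$ | 0.99, 1.99, 15 | **16.18**, 18.18, 30 |

The sum strictly prefers $\pi^\circ$ at every state. At $s_1$, the actual critic makes the actor pay for $e_1$ in order to avoid $s_2$, where the actor behaves badly. The abstract critic cannot tell the states apart, so it learns that $e_0$ is often followed by the costly $e_1$. It therefore keeps the actor from switching to $e_0$ at $s_2$. Each mistake sustains the other.

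### 4.2 Starting from a Lifted Policy

The two critics agree on lifted policies. However, equivalent states with different replay weights are updated at different speeds, so the actor need not remain lifted.

**Theorem 3 (A Trap Reached from a Lifted Policy).** *Let $\lambda=\frac12$, $0.99\le\gamma<1$ and $b=0.55$. For a suitable positive $\mu$, the flow started from the lifted policy $\pi_0\equiv(\frac13,\frac13,\frac13)$ reaches the trap $\pi^\circ$ in finite time. Moreover,*
$$\ell(\pi^\circ)=\frac{0.55}{1-\gamma}>\frac{1.55}{3(1-\gamma)}=\ell(\pi_0).$$

Appendix B.3 follows the trajectory through three time scales.

## 5 Symmetric MDPs

The motivating homomorphisms of [1] come from symmetries. Call an instance *symmetric* if its classes are the orbits of a group of permutations $\phi$ of $\mathcal S$ satisfying
$$\tau(\phi s'\mid\phi s,a_{s\to\phi s})=\tau(s'\mid s,a).$$
A *reflection* is the case where states come in mirror pairs, $\mathcal A=[-1,1]$, and mirroring negates the action. This is the form of the pendulum symmetry studied in [1].

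Define the *imbalance* of the replay distribution by
$$\kappa=\max_s\frac{|[s]|\,\mu(s)}{\mu([s])}\ge1 .$$

**Theorem 4 (Tolerance to Imbalance).** *Let $0<\lambda<1$.*

*(a) The flow converges globally on every symmetric instance with $\kappa<1/\gamma$.*

*(b) Whenever $1+\dfrac{\gamma^{-3}-1}{\lambda(1-\lambda)}\le\kappa<2$, some eight-state reflection instance of imbalance $\kappa$ has a trap.*

For fixed $\lambda$, the tolerable value of $\kappa-1$ is thus $\Theta(1-\gamma)$ as $\gamma\to1$. For DHPG at $\gamma=0.99$, splitting the data $50.5:49.5$ between mirror states is always safe, while $57:43$ can create a trap.

The actor can also produce the imbalance itself. In the *closed-loop flow*, the behavior action is drawn from $\mathcal N(\pi(s),\sigma^2)$ conditioned on $[-1,1]$. The replay distribution in (1) and (2) is then the discounted state-action occupancy of the current behavior policy from a fixed start state.

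**Theorem 5 (Traps with Self-Collected Data).** *For every $\lambda\in(0,1)$ and $\sigma>0$, there are $\alpha>0$ and $\gamma_0<1$ with the following property. For each $\gamma\in(\gamma_0,1)$, the closed-loop flow on some ten-state MDP with a reflection symmetry has a trap that loses at least $\alpha/(1-\gamma)$ from the start state. This policy is not a rest point of either gradient alone.*

Appendices B.4 and B.5 derive both counterexamples from one construction.

## 6 Homomorphic Actor-Critic with a Shared Target

The combined critic averages value functions of two different MDPs, and such an average need not satisfy a Bellman equation. To restore one, train both critics towards the same target:
$$r+\gamma\Big[(1-\lambda)\,Q(s',\pi(s'))+\lambda\,\overline Q\big(h(s',\pi(s'))\big)\Big].\tag{3}$$
DHPG already computes both terms. The idea of one target for two critics is borrowed from TD3 [9], which uses their minimum to control overestimation.

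**Theorem 6 (Convergence with a Shared Target).** *If the critics are at the fixed point of target (3), the flow converges globally on every instance, for all $\gamma$ and $\lambda$. On lifted policies, both critics still equal $Q^\pi$.*

The proof is in Appendix B.6.

## 7 Related Work

**Homomorphic Policy Gradients.** The theorems of [1], and their extension to stochastic policies [2], assume lifted policies. Ways of combining HPG with DPG are compared empirically in [1, Appendix D.5]. The stochastic algorithm of [2] and its adaptation to delayed feedback [10] couple two separate actors through a penalty. We do not analyze those variants.

**Sums of Critics.** The closest earlier work is that of Laroche et al. [11], which builds on Q-decomposition [12]. Their "empathic" advisors each evaluate the policy that is greedy for a weighted sum of all advisors. They prove optimality when every advisor sees the full state, and note that the guarantee is lost under state reduction. Theorem 2 shows that optimality fails even for a lossless reduction, and determines when and by how much. Zeng et al. [13] exhibit suboptimal stationary points for sums of policy gradients over conflicting tasks, and recover optimality under a condition on visitation ratios. Our two MDPs do not conflict, since they share their rewards and $Q^*$.

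**State Aggregation.** Merging inequivalent states is known to mislead policy iteration and actor-critic methods [14, 15, 16]. Here only exactly equivalent states are merged, and the aggregated critic finds the optimum when used alone.

## 8 Conclusion

The equivalence of HPG and DPG does not justify adding them for an unconstrained actor. We found the exact range of parameters in which their combination has suboptimal rest points, and the exact worst-case loss in that range. A shared target removes these rest points.

Our results concern the idealized flow (2). They do not say how often traps arise with neural networks, multi-step returns or target smoothing. One question about the flow also remains open. For DHPG with $\frac12\le\gamma\le3-\sqrt5$, every rest point is optimal, but we have not excluded trajectories that fail to converge.

## Appendix A: Mathematical Tools

Put $\beta=1-\lambda$ and $k=1-\gamma\beta=1-\gamma+\gamma\lambda$. We measure all values by their shortfall from $V^*(s)$:
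$$c=V^*-Q^*\ge0,\qquad q=V^*-Q^\pi,\qquad\tilde q=V^*-\widetilde Q^\pi .$$
The actor descends the *combined cost* $\beta q+\lambda\tilde q$. Write
$$x(s)=q(s,\pi(s)),\qquad \tilde x(s)=\tilde q(s,\pi(s)),\qquad w=\beta x+\lambda\tilde x .$$
By Proposition 1,
$$q(s,a)=c(s,a)+\gamma\sum_{s'}\tau(s'\mid s,a)\,x(s'),\qquad \tilde q(s,a)=c(s,a)+\gamma\sum_{s'}\widetilde\tau(s'\mid s,a)\,\tilde x(s').\tag{4}$$
Both $x(s)$ and $\tilde x(s)$ lie between $c(s,\pi(s))$ and $1/(1-\gamma)$.

Fix a lifted optimal policy $\pi^*$, with transition matrices $P$ in $\mathcal M$ and $\widetilde P$ in $\widetilde{\mathcal M}$. Since $c(s,\pi^*(s))=0$,
$$C^\pi(s,\pi^*(s))-C^\pi(s,\pi(s))=w(s)-\gamma(\beta Px+\lambda\widetilde P\tilde x)(s).\tag{5}$$

The projection in (2) subtracts an outward normal vector. Hence, for every $a\in\mathcal A$ and almost every $t$,
$$\frac{d}{dt}\,\tfrac12|\pi_t(s)-a|^2\le-\mu(s)\,\big\langle\nabla_aC^{\pi_t}(s,\pi_t(s)),\,a-\pi_t(s)\big\rangle .\tag{6}$$

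Call a vertex $a$ *strictly preferred* at $s$ if it is the unique maximizer over $\mathcal A$ of $\langle\nabla_aC^\pi(s,\pi(s)),\cdot\rangle$.

**Lemma 1 (Attraction).** *While the inner product in (6) is at least $\theta|a-\pi_t(s)|$, with $\theta>0$, the distance $|\pi_t(s)-a|$ falls at speed at least $\mu(s)\theta$ until it vanishes, and then stays zero. In particular, a suboptimal policy that plays a strictly preferred vertex at every state is a trap.*

*Proof.* For the first claim, divide (6) by the distance wherever it is positive. For the second, strict preference on a polytope gives such a $\theta$. By continuity of the gradient, $\theta/2$ works on a product of small balls around the policy. All the distances decrease there, so the flow stays in this product and reaches the policy in finite time. ∎

The lemma also holds when the replay distribution is positive and depends smoothly on $\pi$.

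**Lemma 2 (Integrated Cost).** *Let $I$ denote integration along the flow over $[0,T]$, and let $K=\operatorname{diam}(\mathcal A)^2/(2\min_s\mu(s))$. On every instance, componentwise,*
$$Iw\le K+\gamma\big(\beta P\,Ix+\lambda\widetilde P\,I\tilde x\big).\tag{7}$$
*If $Iw$ is bounded in $T$ along every trajectory, the flow converges globally.*

*Proof.* Take $a=\pi^*(s)$ in (6). Since $C^\pi$ is affine, the inner product equals (5), and integration gives (7). Next, (4) gives
$$(1-\gamma)\,\ell(\pi)\le\sum_sc(s,\pi(s))\le\sum_sw(s).\tag{8}$$
So $\ell(\pi_t)$ is integrable. It is also nonnegative and Lipschitz in $t$, so it tends to zero. ∎

## Appendix B: Proofs

### B.1 Proofs of Proposition 1 and Theorem 1

The reward is determined by $h(s,a)$, and the replay law of $s'$ given $h(s,a)$ is $\widetilde\tau(\cdot\mid s,a)$. Thus (1) is the Bellman equation of $\pi$ in $\widetilde{\mathcal M}$. Its unique solution factors through $h$, because $R$ and $\widetilde\tau$ do.

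Each kernel averaged in $\widetilde\tau(\cdot\mid s,a)$ has image $\overline\tau(\cdot\mid h(s,a))$ under $f$. So $h$ is also a homomorphism from $\widetilde{\mathcal M}$ onto $\overline{\mathcal M}$. The two value equivalences of Section 2.1 now give Proposition 1.

For Theorem 1, if $\lambda\in\{0,1\}$, then (7) gives $\|Iw\|_\infty\le K+\gamma\|Iw\|_\infty$. For any $\lambda$, the bounds $\beta x\le w$ and $\lambda\tilde x\le w$ give $\|Iw\|_\infty\le K+2\gamma\|Iw\|_\infty$. In both cases of the theorem, $Iw$ is bounded and Lemma 2 applies. ∎

### B.2 Proof of Theorem 2: Worst-Case Loss

For $\lambda\in\{0,1\}$, we have $k^2>\gamma\lambda$, and Theorem 1 shows that rest points are optimal. Assume $0<\lambda<1$.

**Comparison of the critics.** Let $\pi$ be a rest point, so that
$$w(s)\le\beta q(s,a)+\lambda\tilde q(s,a)\quad\text{for all }s,a.\tag{9}$$
We claim that $x\le\tilde x$. Set
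$$A=\max_{s,a}\big(q(s,a)-\tilde q(s,a)\big),\qquad B=\max_{s\sim z}\big(x(s)-\tilde x(z)\big).$$
The measures $\tau(\cdot\mid s,a)$ and $\widetilde\tau(\cdot\mid s,a)$ give the same mass to each class. Hence (4) implies $A\le\gamma B$.

Now let $s\sim z$ and $a=\pi(z)_{z\to s}$. Since $\tilde q$ factors through $h$, we have $\tilde q(s,a)=\tilde x(z)$. By (9),
$$x(s)-\lambda A\le w(s)\le\beta q(s,a)+\lambda\tilde q(s,a)\le\tilde x(z)+\beta A .$$
Thus $B\le A\le\gamma B$. This forces $B\le0$ and proves the claim.

**Upper bound.** Let $X=\max x=\ell(\pi)$, $\widetilde X=\max\tilde x$ and $M=\gamma(\beta X+\lambda\widetilde X)$. The claim, together with (9) at $a=\pi^*(s)$, gives $x\le w\le M$. In particular $X\le M$, so $M\le\gamma\beta M+\gamma\lambda\widetilde X$. Therefore
$$X\le M\le\frac{\gamma\lambda}{k}\widetilde X\le\frac{\gamma\lambda}{k(1-\gamma)} .$$

**Threshold.** Suppose $X>0$, so that $\widetilde X>0$. Choose $s$ with $\tilde x(s)=\widetilde X$. By (4), $c(s,\pi(s))\ge(1-\gamma)\widetilde X$, and hence $x(s)\ge(1-\gamma)\widetilde X$. Since $k=\beta(1-\gamma)+\lambda$,
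$$k\widetilde X\le w(s)\le\gamma(\beta Px+\lambda\widetilde P\tilde x)(s)\le M\le\frac{\gamma\lambda}{k}\widetilde X .$$
So $k^2\le\gamma\lambda$.

If $k^2=\gamma\lambda$, the whole chain consists of equalities. Then $x=X$ on the support of $P(s,\cdot)$, and $\tilde x=\widetilde X$ on the support of $\widetilde P(s,\cdot)$. The second support contains the first because $\mu(s)>0$. Any state in the first support therefore has $w=M/\gamma>M$, a contradiction. Hence positive loss requires $k^2<\gamma\lambda$.

**Lower bound.** In the example of Section 4.1, $c(s,a)=a_1+ba_2$. We first compute in the limit $\mu(s_*)=1$, where $\widetilde\tau(\cdot\mid s,a)=\tau(\cdot\mid s_*,a)$. Taking $\mu(s_*)=1-O(\varepsilon)$ instead changes all combined costs by $O(\varepsilon)$, uniformly in $\pi$.

For any policy, let $c_i=c(s_i,\pi(s_i))$, and let $\pi_{ij}$ be coordinate $j$ of $\pi(s_i)$. Define $\Xi=x(s_2)-x(s_0)$ and $\Delta=\tilde x(s_1)-\tilde x(s_2)$. Equation (4) reads
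$$q(s_i,a)=c(s_i,a)+\gamma\big(x(s_2)-a_i\Xi\big)\quad(i=0,1),\qquad q(s_2,a)=c(s_2,a)+\gamma x(s_2),$$
$$\tilde q(s,a)=c(s,a)+\gamma\big(\tilde x(s_1)-a_2\Delta\big).$$
Evaluating at the actions of $\pi$ and subtracting gives
$$\Xi=\frac{c_2-c_0}{1-\gamma\pi_{00}},\qquad\Delta=\frac{c_1-c_2}{1+\gamma(\pi_{12}-\pi_{22})}.\tag{10}$$
Put $\xi=\beta\gamma\Xi$ and $d=b-\lambda\gamma\Delta$. Up to an additive constant at each state, the combined costs of $(e_0,e_1,e_2)$ are
$$s_0:(-\xi,1,d),\quad s_1:(0,1-\xi,d),\quad s_2:(0,1,d),\quad s_*:\big(0,1,b+\gamma(w(s_2)-w(s_1))\big).\tag{11}$$

Suppose $k^2<\gamma\lambda$, and choose $b$ with $k<b<\gamma\lambda/k$. Note that $\gamma\lambda/k<1$. At $\pi^\circ$,
$$\Xi=w(s_2)=\frac b{1-\gamma},\qquad\Delta=\frac{1-b}{1-\gamma},\qquad w(s_1)=\frac k{1-\gamma}.$$
Consequently,
$$d=\frac{kb-\gamma\lambda}{1-\gamma}<0,\qquad d-(1-\xi)=w(s_2)-w(s_1)=\frac{b-k}{1-\gamma}>0 .$$
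By (11), every action of $\pi^\circ$ is strictly preferred. This remains true for positive $\mu$ with $\mu(s_*)$ close to $1$, so $\pi^\circ$ is a trap by Lemma 1. Its loss is at least $x(s_2)=b/(1-\gamma)$. Letting $b\uparrow\gamma\lambda/k$ matches the upper bound.

For uniform $\mu$, replace $s_*$ by $N$ copies. The kernel $\widetilde\tau$ has the same limit as $N\to\infty$, so the same argument applies. ∎

### B.3 Proof of Theorem 3: A Trap Reached from a Lifted Policy

Set $\mu(s_i)=\varepsilon^{i+1}$ for $i=0,1,2$, and give $s_*$ the remaining mass. Then $\pi(s_i)$ moves at speed $O(\varepsilon^{i+1})$, with constants depending on $\gamma$. All margins below are independent of $\varepsilon$, so they absorb the $O(\varepsilon)$ error in (11) once $\varepsilon$ is small. No transition enters $s_*$, so its action does not affect the other states.

**Phase 1.** For a time $O(1/\varepsilon)$, both $\pi(s_1)$ and $\pi(s_2)$ stay within $O(\varepsilon)$ of the center. By (10), $d=0.55+O(\varepsilon)$. Also $c_0\le1-\pi_{00}$, so $\Xi\ge-1$ and $-\xi\le\frac12$. Thus $e_0$ is preferred at $s_0$ by a margin of at least $0.04$. By Lemma 1, $\pi(s_0)$ reaches $e_0$ within time $O(1/\varepsilon)$.

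**Phase 2.** For a time $O(1/\varepsilon^2)$, the action $\pi(s_2)$ stays within $O(\varepsilon)$ of the center, so $c_2\ge\frac12$. With $\pi(s_0)=e_0$, Equation (10) gives $\xi>24$. It also gives $|\Delta|<2$, hence $d>-1$, whatever $\pi(s_1)$ is. So $e_0$ remains strictly preferred at $s_0$, and $\pi(s_1)$ reaches $e_1$ within time $O(1/\varepsilon^2)$.

**Phase 3.** Write $p=\pi(s_2)$. The trajectory is now in the region
$$\pi(s_0)=e_0,\qquad\pi(s_1)=e_1,\qquad|p-e_2|\le0.9 .$$
There $p_2\ge\frac14$, because $|p-e_2|^2\ge\frac32(1-p_2)^2$. By (10),
$$\Xi\ge\frac{bp_2}{1-\gamma},\qquad\Delta=\frac{1-p_1-bp_2}{1-\gamma p_2}\le1+\frac{(\gamma-b)p_2}{1-\gamma}.$$
Hence $\xi>6$, and $\Xi-\Delta\ge(2b-\gamma)p_2/(1-\gamma)-1\ge1.5$. It follows that
$$d-(1-\xi)=b-1+\tfrac\gamma2(\Xi-\Delta)>0.29 .$$
So the actions at $s_0$ and $s_1$ are strictly preferred throughout the region, and they do not move.

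At $s_2$, write
$$d=d_0+\frac{\gamma p_1}{2(1-\gamma p_2)},\qquad d_0=b-\frac{\gamma(1-bp_2)}{2(1-\gamma p_2)} .$$
The quantity $d_0$ decreases in both $\gamma$ and $p_2$. At $(\gamma,p_2)=(0.99,\frac14)$ it is below $-0.017$. The combined cost of $p$ therefore exceeds that of $e_2$ by
$$p_1-(1-p_2)d\ \ge\ -(1-p_2)d_0\ \ge\ 0.017\,(1-p_2)\ \ge\ 0.01\,|p-e_2| .$$
The error in this difference is $O(\varepsilon)|p-e_2|$. By Lemma 1, $p$ stays in the region and reaches $e_2$ in finite time.

Finally, $k<b<\gamma\lambda/k$. So Appendix B.2 shows that $\pi(s_*)$ moves to $e_0$ and that $\pi^\circ$ is a trap. Both stated losses follow from (4). ∎

### B.4 Proof of Theorem 4: Tolerance to Imbalance

**Part (a).** Let $\Pi$ average over each class with weights proportional to $\mu$, and let $\Pi_0$ average uniformly. Then $\Pi_0\Pi=\Pi\le\kappa\Pi_0$ entrywise.

Since $\pi^*$ is lifted, $\widetilde P=\Pi P$. For the same reason, $P$ commutes with every symmetry, and hence with $\Pi_0$. Apply $\Pi_0$ to (7). All the vectors are nonnegative, so
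$$\Pi_0Iw\le K+\gamma\kappa\,\Pi_0P\,Iw=K+\gamma\kappa\,P\,\Pi_0Iw .$$
Thus $\Pi_0Iw\le K/(1-\gamma\kappa)$. So $Iw$ is bounded, and Lemma 2 applies.

**The construction.** Take states $E^\pm,W^\pm,D^\pm,G^\pm$ and actions $a\in[-1,1]$. The map $f$ forgets the sign, and $g_s(a)=\pm a$ according to the sign of $s$. Put $p=(1+g_s(a))/2$. The process follows option 1 with probability $p$, and option 0 otherwise. The parameter $b\in(0,1)$ will be chosen below.

| State | Option 0 | Option 1 | Reward |
|---|---|---|---|
| $E^\pm$ | $W^\pm$ | $G^\pm$ | $1-p$ |
| $W^\pm$ | $D^\pm$ | $D^\mp$ | $1-bp$ |
| $D^\pm$ | $E^\pm$ | $E^\pm$ | $1-p$ |
| $G^\pm$ | $G^\pm$ | $G^\pm$ | $1-p$ |

This MDP has a reflection symmetry, and $c=1-R$. Let $\pi^\circ$ choose $p=1$ at $E^+$ and $W^+$, and $p=0$ elsewhere. Then $x(E^+)=1$, $x(W^+)=b$, $x(D^+)=\gamma$, and $x$ vanishes at the other states.

To cover Theorem 5 as well, we let the replay weights depend on the action. Let $m(p)$ be the conditional weight of $E^+$ in its pair, assumed smooth and nondecreasing, with $m_0=m(0)$ and $m_1=m(1)$. Let $n<1$ be the conditional weight of $D^-$, assumed independent of $p$.

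We have $\tilde x(G^\pm)=0$ and $\tilde x(E^+)=1$. Put $y=\tilde x(E^-)$, $v=\tilde x(D^\pm)$ and $\Gamma=\gamma^3$. Equation (4) gives
$$v=\gamma(1-n+ny),\qquad\tilde q(W^\pm,p)=bp+\gamma v,\qquad\tilde q(E^\pm,p)=p+(1-p)\gamma\big(bm(p)+\gamma v\big).\tag{12}$$
Setting $p=0$ in the last equation yields
$$y=\frac{\gamma bm_0+\Gamma(1-n)}{1-\Gamma n}.$$
Define $F(b)=\beta\gamma b+\lambda y+\lambda\gamma b(m_1-m_0)$. The derivatives in $p$ of the combined cost at $\pi^\circ$ are as follows.

| State | Derivative | Sign needed for a trap |
|---|---|---|
| $D^\pm,G^\pm$ | $1$ | $+$ |
| $W^-$ | $b+\beta\gamma^2$ | $+$ |
| $W^+$ | $b-\beta\gamma^2$ | $-$ |
| $E^-$ | $1-\lambda y+\lambda\gamma b\,m'(0)$ | $+$ |
| $E^+$ | $1-F(b)$ | $-$ |

The function $F$ is affine and increasing, with $F(0)\le\lambda<1$. Suppose that
$$F(\beta\gamma^2)=\Gamma\Big[\beta^2+\lambda\,\frac{\beta m_0+1-n}{1-\Gamma n}+\lambda\beta(m_1-m_0)\Big]>1.\tag{13}$$
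Then $F(b^*)=1$ for some $b^*\in(0,\beta\gamma^2)$, and at $b^*$ we have $\lambda y\le1-\beta\gamma b^*<1$. Any $b$ slightly above $b^*$ therefore gives all the required signs strictly. By Lemma 1, $\pi^\circ$ is a trap.

**Part (b).** Take $m\equiv n=\kappa/2$, and split the other two pairs evenly. The imbalance is $\kappa$. Using $\beta^2+\lambda=1-\beta\lambda$, condition (13) becomes
$$\tfrac\kappa2\,\Gamma\,(1-\lambda^2-\Gamma\beta^2)>1-\Gamma+\Gamma\beta\lambda .$$
Since $1-\lambda^2-\Gamma\beta^2>2\beta\lambda$, it suffices that $(\kappa-1)\Gamma\beta\lambda\ge1-\Gamma$. This is the hypothesis. ∎

### B.5 Proof of Theorem 5: Traps with Self-Collected Data

Start the MDP of Appendix B.4 at $E^+$. The closed-loop replay density is positive and depends smoothly on the policy. By Lemma 1, it is enough to check the signs of the derivatives at $\pi^\circ$.

**Replay weights.** Let $\rho\in(0,\frac12)$ be the mean of $p$ when the noise is centered at $p=0$. When it is centered at $p=1$, the mean is $1-\rho$. Both $W^+$ and $W^-$ therefore lead to $D^-$ with probability $1-\rho$. The states $D^\pm$ have the same distribution of $p$, so $n=1-\rho>\frac12$ is independent of $p$.

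The discounted numbers of visits $N_\pm$ to $E^\pm$ satisfy
$$N_+=1+\rho N,\qquad N_-=(1-\rho)N,\qquad N=\Gamma\big(\rho N_++(1-\rho)N_-\big).$$
Bayes' rule gives
$$\frac{m(p)}{1-m(p)}=\frac{N_+}{N_-}\,e^{2(2p-1)/\sigma^2},$$
so $m$ is smooth and increasing. None of these weights depends on $b$.

**The limit $\gamma=1$.** These formulas, and the derivatives in Appendix B.4, extend continuously to $\gamma=1$. There $N=1/(2(1-\rho))$, so $N_-=\frac12<N_+$. The product of the odds at $p=0$ and $p=1$ thus exceeds $1$, which means $m_0+m_1>1$. Since $n>\frac12$,
$$F(\beta)-1=\beta\lambda\Big(\frac{m_0}{1-n}+m_1-m_0-1\Big)\ge\beta\lambda(m_0+m_1-1)>0 .$$
So (13) holds at $\gamma=1$. Fix $b$ for which all the required signs are strict there.

**Enlarging the loss.** Add absorbing mirror states $H^\pm$ with reward $(1-p)/2$, and let $\pi^\circ$ choose $p=0$ at them. Set the reward to $1$ at the eight old states. Whenever option 1 is followed at an old state, divert the process to the state $H^\pm$ of the same sign with probability $\eta$. At $W^\pm$, use probability $\eta b$ instead. The reflection symmetry is preserved, and all ten states have positive replay weight.

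The optimal value is $1/(1-\gamma)$ at the old states and half of that at $H^\pm$. So on the old states, $c$ is its previous value multiplied by
$$L=\frac{\gamma\eta}{2(1-\gamma)} .$$
At $H^\pm$ we have $x=\tilde x=0$, and the derivative of the combined cost is $\frac12>0$.

Divide all costs at the old states by $L$. The resulting derivatives at $\pi^\circ$ are continuous in $(\gamma,\eta)$ at $(1,0)$, for three reasons:

- The values of $x$ are those of Appendix B.4.
- The visit counts at $E^\pm,W^\pm,D^\pm$ are continuous at $(1,0)$, because the behavior chain leaves these six states almost surely. Hence so are $m$, $m'$ and $n$.
- Equations (12) hold with $b$ replaced by $b(1-\eta\gamma v)$. They form a linear system for $(y,v)$ that is nonsingular at $(1,0)$, since $n<1$.

All the signs therefore persist for some fixed $\eta>0$ and all $\gamma$ above some $\gamma_0\ge\frac12$. Thus $\pi^\circ$ is a trap. Its loss from $E^+$ is $L\ge\eta/(4(1-\gamma))$, so we may take $\alpha=\eta/4$.

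Finally, the normalized derivative of $q$ at $E^+$ is $1-\gamma b>0$. That of $\tilde q$ at $W^+$ is $b(1-\eta\gamma v)$, which is positive for small $\eta$. Both states have $p=1$, so DPG alone moves the actor at $E^+$, and HPG alone moves it at $W^+$. ∎

### B.6 Proof of Theorem 6: Convergence with a Shared Target

Let $C=\beta Q+\lambda\widetilde Q$ and $U(s)=C(s,\pi(s))$. The fixed-point equations for target (3) are
$$Q=R+\gamma\tau U,\qquad\widetilde Q=R+\gamma\widetilde\tau U .$$
Hence $C=R+\gamma(\beta\tau+\lambda\widetilde\tau)U$. So $C$ is the action-value function of $\pi$ in the MDP with kernel $\beta\tau+\lambda\widetilde\tau$.

This kernel is affine in the action, and $h$ is a homomorphism from this MDP onto $\overline{\mathcal M}$. The MDP therefore has the same function $c$ as $\mathcal M$. The actor follows its DPG flow, so Theorem 1 shows that $\sum_sc(s,\pi_t(s))$ is integrable and tends to zero. The first inequality in (8) gives global convergence in $\mathcal M$.

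If $\pi$ is lifted, value equivalence gives $U=V^\pi$, which is constant on classes. Then $Q=\widetilde Q=Q^\pi$. ∎
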